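# SHARPNESS THEOREMS FOR A POSTERIORI ERROR BOUNDS FOR NEWTON'S METHOD IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yamamoto [11] gave two-sided a posteriori error bounds for Newton's method when the derivative is Lipschitz continuous only on a segment and on a ball. We sharpen these bounds and show where the sharpening must stop in real Banach spaces.

If only the Lipschitz constant and the step lengths are known, the bounds for the $n$-th iterate, $n\ge1$, are best possible for all data over the $N$-dimensional normed spaces if and only if $n\le 2N-2$. If the iterates up to $x_n$ are also known, the sharpened bounds are best possible for all large $n$ along every nonterminating Newton sequence in a finite-dimensional or Hilbert space, provided that the Lipschitz constant used is not the least one and that one dimension may be added in an $\ell_1$-sum. We also disprove the lower bound for the initial error stated in [11] and find its best possible replacement.

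AMS (MOS) Subject Classifications: 65G99, 65J15

Key Words: Newton's method, Ostrowski's theorem, a posteriori error estimates, Yamamoto's bounds, Moret's bound, sharpness

## SIGNIFICANCE AND EXPLANATION

An a posteriori error bound is usually called sharp if one equation attains it. A computation, however, produces its own data, and the bound might be improvable for those data. This paper constructs equations which reproduce given data and have any error that the bounds allow. It also finds the exact number of unknowns needed to do so for all step lengths.

## 1. Introduction

The error bounds of the Kantorovich theorem were refined by Ostrowski [7], Gragg–Tapia [3], Potra–Pták [9], Miel [5], Moret [6] and Potra [8]. Yamamoto [11] arranged these refinements in one chain under an affine invariant form of Ostrowski's assumptions, which impose the Lipschitz condition only on a segment and on a ball. For Moret's bound he needed the condition on a convex set containing both.

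As far as we know, the earlier proofs of sharpness use scalar functions built from the majorizing quadratic, and so concern the case in which the observed steps are as long as possible. The recent tightness results of Rubbens et al. [10] also concern functions of one variable. Refinements such as Argyros–Hilout [1] use additional constants of the operator. We ask which errors are possible for *given* computed data and a given Lipschitz constant.

In §2 we recall Yamamoto's theorem and prove four lemmas. In §3 we improve his bounds under the same assumptions (Theorem 3.1). We then show that the bounds in terms of step lengths are best possible at step $n\ge1$, for all data, exactly from dimension $\lceil n/2\rceil+1$ on (Theorem 3.2). Knowledge of the iterates gives nothing beyond Theorem 3.1 for large $n$, if the space has a smooth cutoff function, the Lipschitz constant has some slack and one dimension may be added (Theorem 3.3). In §4 we correct a lower bound in [11], and show that Moret's bound can fail under Ostrowski's assumptions even in Euclidean space.

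## 2. Preliminaries

All spaces are real. We write $S(x,r)$ and $\bar S(x,r)$ for open and closed balls, $\ell_1^N$ for $\mathbb R^N$ with the norm $\sum|\xi_i|$, and $y_+=\max(y,0)$. Fix $K>0$, $\eta>0$ and $\varphi\ge0$, put $h=K\eta$ and $q=e^{-\varphi}$, and suppose that

$$(1+\cosh\varphi)h\le1,\quad\text{that is,}\quad (1+q)^2h\le 2q. \tag{2.1}$$

In particular $h\le\frac12$. For Banach spaces $X,Y$ and $F:D\subseteq X\to Y$, the Newton iterates are $x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)$.

**Assumption (O).** The operator $F'(x_0)$ has a bounded inverse and $\|x_1-x_0\|=\eta$. With $L=[x_0,x_1]$ and $\bar S=\bar S(x_1,q\eta)$, the set $C=L\cup\bar S$ lies in the interior of $D$, and $F$ is Fréchet differentiable at each point of $C$. Finally,

$$\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le K\|x-y\| \tag{2.2}$$

whenever $x,y\in L$ and whenever $x,y\in\bar S$.

Let $t_0=0,t_1,t_2,\dots$ be the Newton iterates for $\frac12Kt^2-t+\eta$. They increase to $t^*=(1-\sqrt{1-2h})/K$. Put

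$$d_n=\|x_{n+1}-x_n\|,\qquad s_n=d_0+\dots+d_{n-1},\qquad s_0=0.$$

**Theorem 2.1** (Yamamoto [11; Lemma 2.1, Theorems 3.1 and 3.2]). *Under (O), the iterates exist, lie in $S=S(x_1,q\eta)$ for $n\ge1$, and converge to the only zero $x^*$ of $F$ in $\bar S$. With $e_n=\|x^*-x_n\|$,*

$$d_n\le t_{n+1}-t_n,\qquad e_n\le t^*-t_n,\qquad d_{n+1}\le\tfrac12d_n,\qquad t^*-t_1\le q\eta .$$

To describe the known bounds, define

$$J(d,\lambda)=\left[\frac{2d}{1+\sqrt{1+2K(1-K\lambda)^{-1}d}},\ \frac{2d}{1+\sqrt{1-2K(1-K\lambda)^{-1}d}}\right].$$

If $d>0$, both ends move strictly inward as $\lambda$ decreases. For $n\ge1$ put

$$\Delta_n=\|x_n-x_0\|,\qquad \Gamma_n=\eta+\|x_n-x_1\|.$$

The bounds (3.2) and (4.4) of [11] say that $e_n\in J(d_n,\Gamma_n)$. If (2.2) holds on an open convex set containing $C$, then $e_n\in J(d_n,\Delta_n)$ by [11; Theorem 3.1 (iv) and §4]. The upper end of the latter interval is Moret's bound.

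Replacing $F$ by $x\mapsto KF'(x_0)^{-1}F(x_0+x/K)$ multiplies all lengths by $K$. Hence **in all proofs and examples we take $Y=X$, $x_0=0$, $F'(0)=I$ and $K=1$**. Then $\eta=h$, $t^*\le1$, and

$$t_{n+2}-t_{n+1}=\frac{(t_{n+1}-t_n)^2}{2(1-t_{n+1})},\qquad 2(t_{n+1}-t_n)\le1-t_n. \tag{2.3}$$

The first lemma is the argument of [11; Lemma 2.6].

**Lemma 2.1.** *Assume (O). Let $n\ge1$, $\lambda\le t_n$ and $\|F'(x_n)^{-1}F'(x_0)\|\le(1-K\lambda)^{-1}$. Then*

$$d_n\le\frac{Kd_{n-1}^2}{2(1-K\lambda)},\qquad e_n\in J(d_n,\lambda).$$

*Proof.* Put $a=1-\lambda$. The segment $[x_{n-1},x_n]$ lies in $L$ or in $\bar S$, so Taylor's formula gives $\|F(x_n)\|\le\frac12d_{n-1}^2$. This proves the first assertion. Taylor's formula on $[x_n,x^*]\subseteq\bar S$ gives

$$|e_n-d_n|\le e_{n+1}\le e_n^2/(2a).$$

By Theorem 2.1 and (2.3), $e_n\le a$ and $2d_n\le a$. The functions $y\pm y^2/(2a)$ increase on $[0,a]$ and take the value $d_n$ at the respective ends of $J(d_n,\lambda)$. Q.E.D.

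**Lemma 2.2.** *Assume (O) in the normalized form. Let $\|w\|=1$, $\lambda\le t_n$, $d>0$ and $|\kappa|\le1$, and suppose that*

$$F(x_n+yw)=\{(1-\lambda)(y-d)-\tfrac12\kappa y^2\}w,\qquad y\in\mathbb R. \tag{2.4}$$

*Then $d_n=d$ and*

$$e_n=\frac{2d}{1+\sqrt{1-2\kappa(1-\lambda)^{-1}d}}.$$

*This number runs through $J(d,\lambda)$ as $\kappa$ runs through $[-1,1]$.*

*Proof.* From $x_n$ on, the iterates stay on the line and are the Newton iterates of the function in braces. Hence $d_n=d$, and $x^*=x_n+yw$ for a zero $y$ with $|y|\le1-t_n\le1-\lambda$. The function is strictly increasing for $|y|\le1-\lambda$. Since $2d\le1-\lambda$, the stated number is its zero there. Q.E.D.

We say that $X$ has *property (B)* if there are $R>1$ and a function $\beta:X\to\mathbb R$ with Lipschitz continuous derivative such that $\beta(x)=1$ for $\|x\|\le1$ and $\beta(x)=0$ for $\|x\|\ge R$. Hilbert spaces and all finite-dimensional normed spaces have it: take a smooth function of the square of an equivalent Hilbert norm. The next lemma is a form of the familiar logarithmic cutoff.

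**Lemma 2.3.** *Let $X$ have property (B) and let $0<k<k'\le1$. There is $T>2$ with the following property. Let $G,H$ map $U=S(z,Tr)\subset X$ into a Banach space, have $k$-Lipschitz derivatives, and satisfy $G(z)=H(z)$ and $G'(z)=H'(z)$. Then some map $W$ on $U$ with $k'$-Lipschitz derivative equals $H$ on $S(z,r)$ and equals $G$ outside $\bar S(z,Tr/2)$.*

*Proof.* Take $z=0$ and put $V=H-G$. Then $V'$ is $2$-Lipschitz, $\|V'(x)\|\le2\|x\|$ and $\|V(x)\|\le\|x\|^2$. Let $b$ bound $|\beta|$, $\|\beta'\|$ and the Lipschitz constant of $\beta'$. Put $c=b(4R^2+8R+2)$, choose an integer $M\ge c/(k'-k)$, and let $T=(2R)^M$.

For $\sigma=(2R)^jr$, $0\le j<M$, put $W_j(x)=G(x)+\beta(x/\sigma)V(x)$. By the product rule, $W_j'$ is $(k+c)$-Lipschitz on $S(0,2R\sigma)$. Near each point outside the shell $\sigma\le\|x\|\le R\sigma$, the map $W_j$ coincides with $G$ or with $H$.

The $M$ shells are disjoint. Hence the derivative of $W=M^{-1}\sum W_j$ is locally $(k+c/M)$-Lipschitz. Since $U$ is convex, it is $k'$-Lipschitz on $U$. Each $W_j$, and so $W$, equals $H$ and $G$ on the stated sets. Q.E.D.

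The last lemma contains the obstruction in low dimension. Each time a step of maximal length is followed by a very short one, a dimension is used up.

**Lemma 2.4.** *Let $N\ge1$, $n\ge2N-1$ and $\varepsilon=1/(6N)$. Let $d_0,\dots,d_n$ be positive numbers with $s_n<1$ and*

$$d_{j+1}\le\tfrac14\varepsilon d_j^2\quad(j=0,2,\dots,2N-2),\qquad d_j=\frac{d_{j-1}^2}{2(1-s_j)}\quad(j=2,4,\dots,2N-2). \tag{2.5}$$

*Then there is $\lambda<s_n$ with the following property. In a normed space $X$ of dimension at most $N$, let $u_0,\dots,u_n$ be unit vectors and let $P_j,Q_j$ $(0\le j<n)$ be linear operators of norm at most $1$. Put $E_j=\frac12\sum_{i<j}d_i(P_i+Q_i)$. If*

$$d_{j+1}(I-E_{j+1})u_{j+1}=\tfrac12d_j^2P_ju_j\qquad(0\le j<n), \tag{2.6}$$

$$\|E_n\|\le q\Big\|\sum_{j<n}d_ju_j\Big\|+(1-q)s_n, \tag{2.7}$$

*then $\|(I-E_n)^{-1}\|\le(1-\lambda)^{-1}$.*

*Proof.* The Neumann series gives $\|(I-E_n)^{-1}\|\le(1-s_n)^{-1}$. Suppose that equality holds for some system. Then

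$$\|E_n^r\|=s_n^r\qquad\text{for every }r\ge1. \tag{2.8}$$

By (2.7), $\|\sum_{j<n}d_ju_j\|=s_n$. Hence there is a functional $\mu$ of norm $1$ with $\mu(u_j)=1$ for all $j<n$.

Let $\Sigma_j$ be the set of finite products, including $I$, of the operators $P_i,Q_i$ with $i<j$. Put

$$V_j=\{v\in X:\ \mu(\Pi v)=\mu(v)\text{ for all }\Pi\in\Sigma_j\}.$$

These subspaces decrease with $j$, $V_0=X$, and $V_j$ is invariant under $\Sigma_j$.

Let $j\le2N-2$ be even. We claim that $u_j\in V_j$. This is clear for $j=0$. For $j\ge2$, put $w=P_{j-1}u_{j-1}$. By (2.5) and (2.6),

$$u_j=(1-s_j)\sum_{r\ge0}E_j^rw .$$

Expanding the powers writes $u_j$ as a countable convex combination in which every $\Pi w$, $\Pi\in\Sigma_j$, has positive weight. Since $\|\Pi w\|\le1$ and $\mu(u_j)=1$, we obtain $\mu(\Pi w)=1$ for all $\Pi\in\Sigma_j$. The same expansion then gives $\mu(\Pi u_j)=1$, which proves the claim.

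On the other hand, (2.5), (2.6) and $\|I-E_{j+1}\|\le2$ give $\|P_ju_j\|\le\varepsilon$. Therefore the functional $f_j=\mu-\mu P_j$ satisfies

$$\|f_j\|\le2,\qquad f_j(u_j)\ge1-\varepsilon,\qquad f_j=0\ \text{ on }V_{j+1}. \tag{2.9}$$

Thus the chain

$$X=V_0\supsetneq V_1\supseteq V_2\supsetneq V_3\supseteq\dots\supseteq V_{2N-2}\supsetneq V_{2N-1}$$

has $N$ strict inclusions. As $\dim X\le N$, the other inclusions are equalities, $V_{2N-1}=\{0\}$, and $V_j=\mathbb Ru_j\oplus V_{j+1}$ for even $j\le2N-2$.

Write $v\in V_j$ as $\alpha u_j+v'$ with $v'\in V_{j+1}$. By (2.9), $|\alpha|\le3\|v\|$. Since $P_jv'\in V_{j+1}$, the vector $P_jv$ is within $3\varepsilon\|v\|$ of a vector of $V_{j+1}$, whose norm is at most $(1+3\varepsilon)\|v\|$. Applying this successively for $j=0,2,\dots,2N-2$ gives

$$\|P_{2N-2}\cdots P_2P_0\|\le\sum_{i<N}3\varepsilon(1+3\varepsilon)^i=(1+3\varepsilon)^N-1<1 .$$

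But $(E_n/s_n)^N$ is a convex combination of operators of norm at most $1$, and this product occurs with positive weight. This contradicts (2.8). Hence $\|(I-E_n)^{-1}\|<(1-s_n)^{-1}$ for every system.

It remains to make the inequality uniform. By an Auerbach basis, we may take $X=\mathbb R^{N'}$, $N'\le N$, with $\|\cdot\|_\infty\le\|\cdot\|\le\|\cdot\|_1$. These norms form a compact family under locally uniform convergence. The vectors and matrices are bounded, and all the conditions pass to limits. Thus, if there are any systems, the supremum of $\|(I-E_n)^{-1}\|$ is attained, and it is less than $(1-s_n)^{-1}$. Q.E.D.

## 3. Results

The segment $L$ enters the ball $\bar S$ at $p=qx_0+(1-q)x_1$. For $n\ge1$ let

$$\Lambda_n=(1-q)\eta+\|x_n-p\|,$$

the length of the broken line from $x_0$ through $p$ to $x_n$.

**Theorem 3.1.** *Under (O), for $n\ge1$,*

$$d_n\le\frac{Kd_{n-1}^2}{2(1-K\Lambda_n)},\qquad e_n\in J(d_n,\Lambda_n), \tag{3.1}$$

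*and*

$$\Delta_n\le\Lambda_n\le q\Delta_n+(1-q)\Gamma_n\le\Gamma_n\le s_n\le t_n. \tag{3.2}$$

*In particular, (3.1) strictly improves both ends of Yamamoto's interval $J(d_n,\Gamma_n)$ whenever $d_n>0$ and $\Delta_n<\Gamma_n$.*

*Proof.* The inequalities (3.2) follow from $x_n-p=q(x_n-x_0)+(1-q)(x_n-x_1)$, the triangle inequality and Theorem 2.1. Since $p\in L\cap\bar S$,

$$\|F'(x_n)-I\|\le\|F'(x_n)-F'(p)\|+\|F'(p)-I\|\le\Lambda_n. \tag{3.3}$$

Now apply Lemma 2.1. Q.E.D.

Call $d_0,\dots,d_n$ *admissible* if

$$d_0=\eta,\qquad 0<d_j\le\frac{Kd_{j-1}^2}{2(1-Ks_j)}\quad(1\le j\le n).$$

By (2.3) and induction, such numbers satisfy $d_j\le t_{j+1}-t_j$, so that $s_j\le t_j$. Theorem 3.1 shows that nonzero step lengths under (O) are admissible and that $e_n\in J(d_n,s_n)$ for $n\ge1$. The next theorem determines when nothing more can be said.

**Theorem 3.2.** *Let $N\ge1$.*

*(i) Let $n\le2N-2$, let $d_0,\dots,d_n$ be admissible, and let $e\in J(d_n,s_n)$. Then there is $F:\ell_1^N\to\ell_1^N$, satisfying (O) with (2.2) valid on the whole space, whose Newton sequence has these step lengths and satisfies $\|x_n-x_0\|=s_n$ and $e_n=e$.*

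*(ii) There is an operator on $\ell_1^N$, satisfying (O) with (2.2) valid on the whole space, whose step lengths $d_0,d_1,\dots$ are positive and have the following property. For each $n\ge2N-1$ there is $\lambda_n<s_n$ such that*

$$e_n\in J(d_n,\lambda_n)$$

*for every operator which satisfies (O) in a space of dimension at most $N$ and has the step lengths $d_0,\dots,d_n$.*

*Thus, for $n\ge1$, the least dimension in which the upper end of $J(d_n,s_n)$ is best possible for all admissible data is $\lceil n/2\rceil+1$. The same holds for the lower end.*

*Proof.* (i) Put $m=\lceil n/2\rceil$. We may assume $N=m+1$, since $F$ can be taken to be the identity in any further coordinates. Denote the coordinates by $\xi_0,\dots,\xi_m$ and the unit vectors by $w_0,\dots,w_m$.

For $i<m$, the coordinate $\xi_i$ will carry the steps numbered $2i$ and $2i+1$, and we put $b_i=d_{2i}$. The exception is $i=m-1$ for odd $n$. This coordinate carries only step $n-1$, and we put $b_i=0$.

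With parameters $\kappa_i,c_i\in[0,1]$ and $\kappa\in[-1,1]$, let

$$f_i(y)=\tfrac12\kappa_i\{y^2-(y-b_i)_+^2\},\qquad g_i(y)=\tfrac12c_i(y-b_i)_+^2\qquad(i<m),$$

and let $f_m(y)=\frac12\kappa y^2$, $g_m=0$. Define

$$F_i(\xi)=(1-\xi_0-\dots-\xi_{i-1})\xi_i-f_i(\xi_i)-g_{i-1}(\xi_{i-1}),\qquad 0\le i\le m,$$

where $g_{-1}(\xi_{-1})$ means $\eta$. Then $F(0)=-\eta w_0$ and $F'(0)=I$. The $i$-th column of $F'(\xi)$ is

$$\Big(1-\sum_{r<i}\xi_r-f_i'(\xi_i)\Big)w_i-g_i'(\xi_i)w_{i+1}-\sum_{r>i}\xi_rw_r .$$

Since $|f_i''|+|g_i''|\le1$ almost everywhere, each column is a $1$-Lipschitz map of $\ell_1^N$ into itself. The operator norm on $\ell_1^N$ is the largest norm of a column. Hence (2.2) holds everywhere, and Theorem 2.1 applies for every choice of the parameters.

We choose $\kappa_i,c_i$ successively so that the following holds for $i=0,\dots,m$ and $j=\min(2i,n)$:

> The first $j$ steps have the prescribed lengths and point in positive coordinate directions of index less than $i$, and $F(x_j)=-(1-s_j)d_jw_i$.

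This is true for $i=0$. If it is true for $i$, then

$$F(x_j+yw_i)=\{(1-s_j)(y-d_j)-f_i(y)\}w_i-g_i(y)w_{i+1}. \tag{3.4}$$

Let $i<m$. Both $g_i$ and $g_i'$ vanish at $0$ and at $b_i$. At these points the Newton step is therefore the scalar Newton step for the function in braces. The step from $y=0$ is $d_jw_i$. If $\xi_i$ carries two steps, the second starts at $y=b_i=d_j$ and equals

$$\frac{\kappa_id_j^2}{2(1-s_j-\kappa_id_j)}\,w_i .$$

As $\kappa_i$ goes from $0$ to $1$, the coefficient goes from $0$ to $d_j^2/(2(1-s_{j+1}))$. Choose $\kappa_i$ so that it equals $d_{j+1}$. If $\xi_i$ carries one step, take $\kappa_i=0$.

In either case, the last step carried by $\xi_i$, say step $l$, starts at $y=b_i$. The function in braces is affine for $y\ge b_i$, so this step ends at its zero. Thus $F(x_{l+1})=-\frac12c_id_l^2w_{i+1}$. The choice $c_i=2(1-s_{l+1})d_{l+1}/d_l^2$ is allowed by admissibility and completes the induction.

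For $i=m$, formula (3.4) is (2.4) with $\lambda=s_n$ and $d=d_n$. The earlier choices do not depend on $\kappa$. By Lemma 2.2, some $\kappa$ gives $e_n=e$.

(ii) Let $\varepsilon=1/(6N)$. Starting from $d_0=\eta$, define $d_1,\dots,d_{2N-2}$ by taking equality in (2.5). These numbers are admissible. Take the operator of (i) for $n=2N-2$, with $\kappa>0$ so small that $d_{2N-1}\le\frac14\varepsilon d_{2N-2}^2$. Its later steps are Newton steps for a polynomial of degree exactly two, so none vanishes. Thus (2.5) holds.

Now let $n\ge2N-1$, and let $F$ satisfy (O) in dimension at most $N$ with the step lengths $d_0,\dots,d_n$. Put

$$u_j=\frac{x_{j+1}-x_j}{d_j},\qquad B_j=\int_0^1F'(x_j+td_ju_j)\,dt,$$

$$P_j=\frac2{d_j}\big(F'(x_j)-B_j\big),\qquad Q_j=\frac2{d_j}\big(B_j-F'(x_{j+1})\big).$$

Each segment $[x_j,x_{j+1}]$ lies in $L$ or in $\bar S$, so $\|P_j\|,\|Q_j\|\le1$. In the notation of Lemma 2.4, $I-E_j=F'(x_j)$. Moreover

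$$F(x_{j+1})=d_j\big(B_j-F'(x_j)\big)u_j=-\tfrac12d_j^2P_ju_j,$$

which gives (2.6). Condition (2.7) follows from (3.2) and (3.3). By Lemma 2.4, $\|F'(x_n)^{-1}\|\le(1-\lambda_n)^{-1}$ with $\lambda_n<s_n$ independent of $F$ and of the space. Lemma 2.1 finishes the proof. Q.E.D.

**Remark 3.1.** Part (i) shows that admissibility characterizes the finite sequences of nonzero Newton step lengths. This is analogous to the theorem of Greenbaum–Pták–Strakoš [4] on GMRES. Triangular systems were used to slow down Newton's method, in a different setting, by Esparza–Kiefer–Luttenberger [2]. In part (ii) the gain $s_n-\lambda_n$ comes from compactness, and we claim no estimate of its size.

**Remark 3.2.** The bounds of [11] which use the recomputed Lipschitz constants $K_n$, $L_n$ or $M_n$ require more information, and can be smaller for particular operators. For the operators in (i), these upper bounds lie between $e_n$ and the upper end of $J(d_n,s_n)$. Taking $\kappa=1$ shows that they too are attained for all admissible step lengths, and that they gain nothing in the worst case.

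One may still hope to profit from the positions of the iterates, for instance from angles between steps. The next theorem limits every such attempt. We write $X\oplus_1\mathbb R$ for $X\times\mathbb R$ with the norm $\|x\|+|y|$.

**Theorem 3.3.** *Let $X$ have property (B) and let $F$ satisfy (O). Suppose that (2.2) also holds with a constant $k<K$, and that $d_n>0$ for all $n$. Then the following hold for all sufficiently large $n$.*

*(i) For each $e\in J(d_n,\Lambda_n)$ there is an operator $\tilde F$ in $X\oplus_1\mathbb R$, satisfying (O) with the same $K,\eta,\varphi$, whose iterates and solution satisfy*

$$\tilde x_j=(x_j,0)\quad(0\le j\le n),\qquad\|\tilde x_{n+1}-\tilde x_n\|=d_n,\qquad\|\tilde x^*-\tilde x_n\|=e. \tag{3.5}$$

*(ii) If $F$ satisfies (2.2) with the constant $k$ on an open convex set $D_0\supset C$, then for each $e\in J(d_n,\Delta_n)$ there is such an operator which satisfies (2.2) with the constant $K$ on $D_0\times\mathbb R$.*

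*Proof.* (i) We may assume $0<k<1$. With the constant $k$, the proofs of Lemma 2.1 and (3.3) give

$$d_n\le\frac{kd_{n-1}^2}{2(1-k\Lambda_n)}.$$

Hence $d_n/d_{n-1}\to0$, and

$$c:=2(1-\Lambda_n)d_n/d_{n-1}^2\le k.$$

Also $d_1<t_2-t_1$, so $e_1\le\sum_{j\ge1}d_j<t^*-t_1\le q\eta$. Thus $x^*$ lies in the open ball $S$. Finally, $d_{j+1}\le d_j/2$ implies

$$\|x_{n-1}-x_j\|\ge d_j-\sum_{j<i\le n-2}d_i\ge d_{n-2}\qquad(j\le n-2).$$

Take $T$ from Lemma 2.3 with $k'=1$, and put $r=2d_{n-1}$. For all large $n$, the ball $U=S(x_{n-1},Tr)$ lies in $S$ and contains none of $x_0,\dots,x_{n-2}$. Fix such an $n\ge2$.

We first move the residual at $x_n$ into the new coordinate. Choose $\nu\in X^*$ with $\|\nu\|=1$ and $\nu(x_n-x_{n-1})=d_{n-1}$. Apply Lemma 2.3 on $U$ to $G(x)=(F(x),0)$ and

$$H(x)=\Big(F(x_{n-1})+F'(x_{n-1})(x-x_{n-1}),\ -\tfrac12c\,\nu(x-x_{n-1})^2\Big).$$

Extend the resulting map $W$ by $G$ to $D$. On each of the convex sets $L$ and $\bar S$, the derivative $W'$ is locally, hence globally, $1$-Lipschitz. The maps $W$ and $G$ have the same values and derivatives at $x_0,\dots,x_{n-1}$, and

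$$W(x_n)=\big(0,\,-(1-\Lambda_n)d_n\big). \tag{3.6}$$

Next we make the derivative in the new coordinate decrease along the broken line from $0$ through $p$ to $x_n$. Put $u=x_1/\eta$, choose $\mu\in X^*$ with $\|\mu\|=1$ and $\mu(x_n-p)=\|x_n-p\|$, and define

$$\omega(x)=(1-q)\eta+\mu(x-p)-(1-\mu(u))\operatorname{dist}(x,\bar S). \tag{3.7}$$

This function is continuous, it is affine on $\bar S$, and $\omega(tu)=t$ for $0\le t\le(1-q)\eta$. Thus $\omega$ is $1$-Lipschitz on $L$ and on $\bar S$, with $\omega(0)=0$ and $\omega(x_n)=\Lambda_n$. For $|\kappa|\le1$ put

$$\tilde F(x,y)=W(x)+\big(0,\ (1-\omega(x))y-\tfrac12\kappa y^2\big).$$

We check (O). A point $(x,y)$ of the new segment or ball has $y=0$ or $x\in S$. At points with $y=0$, continuity of $\omega$ suffices for differentiability of $\omega(x)y$. At points with $x\in S$, the function $\omega$ is locally affine. In both cases

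$$\tilde F'(x,y)(v,0)=W'(x)v-(0,y\mu(v)),\qquad \tilde F'(x,y)(0,1)=(0,\,1-\omega(x)-\kappa y).$$

The norm of an operator on $X\oplus_1\mathbb R$ is the larger of its norms on the two summands. Between two points $(x,y)$ and $(x',y')$ of the segment, or two points of the ball, each of the two restrictions changes by at most $\|x-x'\|+|y-y'|$. Since $\tilde F'(0,0)=I$ and $\tilde F(0,0)=(-x_1,0)$, Assumption (O) holds.

For $j<n$ we have $\tilde F(x_j,0)=(F(x_j),0)$ and $\tilde F'(x_j,0)(v,0)=(F'(x_j)v,0)$. Hence $\tilde x_j=(x_j,0)$ for $j\le n$. By (3.6), $\tilde F$ satisfies (2.4) with $w=(0,1)$, $\lambda=\Lambda_n$ and $d=d_n$. Lemma 2.2 gives (3.5) for a suitable $\kappa$.

(ii) Now $\|F'(x_n)-I\|\le k\Delta_n$. Repeat the construction with $\Delta_n$ in place of $\Lambda_n$ and with $\omega=\mu$, where $\|\mu\|=1$ and $\mu(x_n)=\Delta_n$. The Lipschitz estimates then hold throughout $D_0\times\mathbb R$. Q.E.D.

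Thus, in the situation of (i), no bound which is valid in all Banach spaces and uses only $K$, $\varphi$, $d_n$ and the points $x_0,\dots,x_n$ in their normed linear span can improve (3.1). Part (ii) gives the same conclusion for $J(d_n,\Delta_n)$ under the Lipschitz condition on a convex domain.

By Theorem 3.1, $e_n\in J(d_n,q\Delta_n+(1-q)\Gamma_n)$. The weight $q=e^{-\varphi}$ is the exact share of Moret's improvement that survives under (O).

**Corollary 3.3.1.** *Let $\varphi>0$ and $q<q'\le1$. Each end of $J(d_n,q'\Delta_n+(1-q')\Gamma_n)$ is violated, for some $n$, by an operator satisfying (O) in $\ell_1^3$.*

*Proof.* Choose $a,b>0$ with $a+b=\eta$ and $b<a^2/4$. On $\ell_1^2$ let

$$F(\xi_1,\xi_2)=\big(\xi_1-a,\ \xi_2-b+\tfrac14(\xi_1^2+\xi_2^2)\big).$$

This satisfies (2.2) with $k=\frac12$. We have $x_1=(a,b)$ and $x_n=(a,\zeta_n)$ for $n\ge1$. No step vanishes, since $F(x_1)\ne0$ and $F(x_{n+1})=(0,d_n^2/4)$ for $n\ge1$. The limit $\zeta$ of $\zeta_n$ satisfies $\zeta+\zeta^2/4=b-a^2/4<0$. Hence $\zeta_n<0$ for large $n$, and then

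$$\Delta_n=a+|\zeta_n|,\qquad \Gamma_n=\Delta_n+2b,\qquad \Lambda_n=\Delta_n+2(1-q)b .$$

Thus $q'\Delta_n+(1-q')\Gamma_n<\Lambda_n$. Apply Theorem 3.3 (i) to each end of $J(d_n,\Lambda_n)$. Q.E.D.

## 4. Observations

The case $n=0$ is different, because $[x_0,x^*]$ need not lie in $C$. Formula (4.4) of [11] asserts under (O) the Gragg–Tapia bound

$$e_0\ge\frac{2\eta}{1+\sqrt{1+2h}}. \tag{4.1}$$

This is false for every $\varphi>0$. The correct statement is as follows.

**Theorem 4.1.** *Under (O),*

$$e_0\ge\eta-\delta,\qquad \delta=\frac{h\eta}{1+q^2h+\sqrt{(1+q^2h)^2-(1-2q)^2h^2}}. \tag{4.2}$$

*For all parameters satisfying (2.1), equality holds for some operator on $\ell_1^2$. The bound (4.2) equals (4.1) if $\varphi=0$ and is strictly smaller if $\varphi>0$.*

*Proof.* Put

$$\Phi_q(r)=\tfrac12\{\eta^2-2q^2\eta r+(1-2q)^2r^2\}.$$

The function $r-\Phi_q(r)$ is strictly increasing on $[0,\eta]$, and $\delta\in(0,\eta/2)$ is its zero. For $q=1$, the number $\eta-\delta$ solves $y+y^2/2=\eta$ and is the right side of (4.1). For $q<1$ and $0<r\le\eta$,

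$$\Phi_q(r)-\Phi_1(r)=(1-q)r\{(1+q)\eta-2qr\}>0.$$

This proves the last assertion. By (2.1), $\Phi_q(q\eta)\le\frac12(1+q^2)\eta^2\le q\eta$, so that $\delta\le q\eta$.

To prove (4.2), let $A(t)=F(tx_1)+F'(tx_1)(x^*-tx_1)$ for $0\le t\le1-q$. Then $A(0)=x^*-x_1$, and Taylor's formula in $\bar S$ gives $\|A(1-q)\|\le\frac12\|x^*-p\|^2$. The Lipschitz condition on $L$ gives

$$\|A(t')-A(t)\|\le\eta|t'-t|\,\|x^*-t'x_1\|+\tfrac12\eta^2(t'-t)^2 .$$

Summing over partitions whose mesh tends to zero, we obtain

$$e_1\le\eta\int_0^{1-q}\|x^*-tx_1\|\,dt+\tfrac12\|x^*-p\|^2 .$$

Since $\|x^*-tx_1\|\le(1-t)e_0+te_1$, it follows that $e_1\le\Psi(e_0,e_1)$, where

$$\Psi(e,r)=\tfrac12\eta\{(1-q^2)e+(1-q)^2r\}+\tfrac12\{qe+(1-q)r\}^2 .$$

Expansion shows that $\Psi(\eta-r,r)=\Phi_q(r)$.

We may assume $e_0<\eta$. Then $r-\Psi(e_0,r)$ increases on $[0,\eta]$, since its derivative is at least $1-\frac32\eta$. As $\eta-e_0\le e_1\le\eta$, we get $\eta-e_0\le\Phi_q(\eta-e_0)$. Hence $\eta-e_0\le\delta$.

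For the example, work in $\ell_1^2$ and put

$$x_1=(\eta-\delta,\delta),\quad z=(\eta-\delta,0),\quad u=x_1/\eta,\quad \ell=(1-q)\eta,\quad p=\ell u .$$

Let $\mu(\xi)=\xi_1-\xi_2$, $\nu(\xi)=\xi_1+\xi_2$ and $\gamma=\mu(u)\in(0,1)$. The functional $\pi=\mu-\gamma\nu$ vanishes on $L$, and the function $\tau(x)=(\ell-\nu(x))_+$ vanishes on $\bar S$. Let $\hat\pi(x)$ be the point of $[-\tau(x),\tau(x)]$ nearest to $\pi(x)$. Define

$$\psi(x)=\tfrac12\gamma\ell^2+\ell\,\mu(x-p)+\tfrac12\mu(x-p)^2+(1-\gamma)\tau(x)\{\tfrac12\gamma\tau(x)-\hat\pi(x)\},$$

$$F(x)=x-x_1+(0,\psi(x)).$$

The last term of $\psi$ is $O(\tau^2)$, so its derivative exists and vanishes on $\bar S$. Near a point $tu$ with $0\le t<\ell$ we have $\hat\pi=\pi$, and the derivative of that term at $tu$ is $-(1-\gamma)(\ell-t)\mu$. Therefore

$$\psi'(tu)=t\mu\quad(0\le t\le\ell),\qquad \psi'(x)=\{\ell+\mu(x-p)\}\mu\quad(x\in\bar S).$$

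Substitution gives $\psi(0)=0$. Hence $F$ satisfies (O).

Finally, $\mu(z-p)=q\eta+(1-2q)\delta$, which gives $\psi(z)=\Phi_q(\delta)=\delta$ and $F(z)=0$. Since $\|z-x_1\|=\delta\le q\eta$, we have $x^*=z$ and $e_0=\eta-\delta$. Q.E.D.

For instance, if $K=1$, $\eta=4/9$ and $\varphi=\log2$, the example has $e_0=16/45=0.355\ldots$, whereas (4.1) would give $e_0\ge\sqrt{17}/3-1=0.374\ldots$.

Corollary 3.3.1 with $q'=1$ shows that Moret's bound can fail under (O). This does not depend on the use of the $\ell_1$ norm.

**Theorem 4.2.** *If $\varphi>0$, each end of $J(d_2,\Delta_2)$ is violated by an operator satisfying (O) in Euclidean $\mathbb R^3$.*

*Proof.* Put $\ell=(1-q)\eta$ and $f(t)=\frac12\{t^2-(t-\ell)_+^2\}$. For $0<k<1$ let $z=(\eta,kf(\eta))$. Define $\omega$ on the Euclidean plane by (3.7), with $(\eta,0)$ and $z$ in place of $x_1$ and $x_n$. Let

$$G(\xi,y)=\big(\xi_1-\eta,\ \xi_2-kf(\xi_1),\ (1-k\omega(\xi))y\big).$$

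As in Theorem 3.3, $G$ is differentiable on $C$. On $\bar S$, its first two components are affine and its third is quadratic with Hessian of norm $k$. Along $L$, only the entries $(2,1)$ and $(3,3)$ of $G'$ vary, and both are $k$-Lipschitz. Thus (2.2) holds with the constant $k$.

The second iterate is $x_2=(z,0)\in S$, and $G(x_2)=0$. The difference $\Lambda_2-\Delta_2$ has a positive limit as $k\to1$, since $0$, $(\ell,0)$ and $(\eta,f(\eta))$ are not collinear. Fix $k$ so that, with $a=1-k\Lambda_2$,

$$k/a>(1-\Delta_2)^{-1}. \tag{4.3}$$

Let $w=(0,0,1)$. Apply Lemma 2.3, with $k<k'<1$, in a ball about $x_2$ which lies in $S$ and excludes $x_0$ and $x_1$. This replaces $G$ near $x_2$ by $G'(x_2)(x-x_2)\mp\frac12ky^2w$. Then subtract $\epsilon\beta((x-x_2)/\sigma)w$, taking first $\sigma>0$ and then $\epsilon>0$ sufficiently small.

The resulting operator $F$ satisfies (O) and has the same $x_0,x_1,x_2$. Moreover

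$$F(x_2+yw)=(ay\mp\tfrac12ky^2-\epsilon)w\qquad(|y|\le\sigma).$$

For small $\epsilon$, uniqueness of the zero in $\bar S$ gives

$$d_2=\frac{\epsilon}{a},\qquad e_2=\frac{2d_2}{1+\sqrt{1\mp2kd_2/a}}.$$

By (4.3), these two values lie above and below $J(d_2,\Delta_2)$, respectively. Q.E.D.

The extremal operators in Theorems 3.2, 3.3 and 4.1 use norms of $\ell_1$ type. We have not determined the best bounds within the smaller class of Hilbert spaces.
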